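# How Far Can Lange and Wiehagen's Algorithm Be Improved? Tight Average-Case Bounds under Length Biased Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeugmann showed that the expected total learning time of Lange and Wiehagen's pattern language learner contains a factor $\mu_1^{-k}$ under length biased uniform distributions. Here $k$ is the number of variables, and $\mu_1$ is the probability that a variable is replaced by a single letter. We ask how much of this cost an arbitrary learner must pay. The alphabet is fixed and has at least two letters.

First, a learner that is not told the distribution needs $\Omega(\mu_1^{-k})$ examples in the worst case, even when the expected example length is $O(k^2)$ for fixed $\mu_1$. The example comes from Jacobi's identity for theta functions.

Second, $\Omega(\mu_1^{-k}\log k)$ examples can be necessary even when the distribution is known, if examples may be exponentially long and one variable has its own length distribution. This matches the algorithm up to a constant factor.

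Third, let the distribution be unknown, with $\mu_1\ge 1/2$ and a fixed bound of at least 6 on the second moment of the substitution length. For regular patterns of length at most a given $n$, the optimal expected total learning time is then $\exp(\Theta(n^{1/3}\log^{2/3}n))$. If the bound is on the mean instead, it is $\exp(\Theta(\sqrt{n\log n}))$.

## 1. Introduction

Angluin [2] introduced the pattern languages and proved them learnable in the limit from positive data. The algorithm of Lange and Wiehagen [8] (abbr. *LWA*) learns them while disregarding all but the shortest examples it has seen.

Zeugmann [17] proved that its expected total learning time on a $k$-variable pattern $\tau$ is $O(2^kk^2|\tau|^2\log_{|\mathcal A|}(k|\mathcal A|))$ under the uniform distribution. He also considered *length biased uniform* distributions, in which a substitution has length $\ell$ with an arbitrary probability $\mu_\ell$. For these, the factor $2^k$ becomes $\mu_1^{-k}$. Rossmanith and Zeugmann [14] sharpened the bound. For these distributions and a fixed alphabet, their result is $O(\mu_1^{-k}\Lambda\log k)$, where $\Lambda$ is the expected example length.

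Faster learners are known for special classes, such as one-variable patterns [13] and certain erasing regular patterns [6]. Schapire's hardness result [15] is conditional and concerns the PAC model. We are not aware of an earlier superpolynomial lower bound for arbitrary learners in the setting of [17].

A related problem is trace reconstruction. For a known, fixed deletion probability, its sample complexity lies between $n^{\Omega(\log\log n)}$ [11] and quasipolynomial [5]. One might therefore hope that a statistical use of the long examples would make the bounds of [14, 17] quasipolynomial. We show that this is impossible in the generality in which those bounds hold.

* **The base of the exponential is optimal** (Theorem 2). We give two distributions, with polynomial expected lengths, under which the non-shortest examples of $x_0\cdots x_{k-1}$ are distributed *exactly* like the examples of $x_0\cdots x_k$.
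* **The logarithmic factor can be necessary** (Theorem 3). This holds for the number of examples under a known product distribution with exponential expected lengths.
* **Under a moment bound we determine the optimal exponent for regular patterns** (Theorem 4). We assume $\mu_1\ge1/2$, and the learner is given the moment bound and a bound on the pattern length. The lower bound also applies to the class of all patterns.
* **Every learner is slow under some fixed distribution** (Theorem 6). This distribution has finite variance and is as close to the uniform one as we wish. Under it, the learner needs more than $\exp(k^{1/3})$ examples for infinitely many $k$.

Except in Theorem 3, the learner is not told the distribution, just as the *LWA* is not. We prove no lower bound for a learner designed only for the uniform distribution.

Several of our tools are borrowed. Lemma 1 is Le Cam's two-point method [9]. Estimates on short arcs of the unit circle, due to Borwein and Erdélyi [4], were combined with positionwise letter frequencies for trace reconstruction in [7, 10]. The closest work in technique is that of Polyanskiy, Suresh and Wu [12], who obtained a rate of the same shape for noisy population recovery. Lemma 7 is a form of Carleman's formula [1]. Lower bounds for one fixed distribution, as in Theorem 6, were studied for concept learning by Antos and Lugosi [3].

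## 2. Preliminaries

Fix an alphabet $\mathcal A$ with $a\ge2$ letters. Implicit constants may depend on $a$. A *pattern* $\tau$ is a non-empty string of letters and variables $x_0,x_1,\dots$. Variables are numbered in order of first occurrence, and $\tau(j)$ is the $j$th symbol of $\tau$. The language $L(\tau)$ consists of the strings obtained by substituting non-empty strings for the variables. Different patterns generate different languages [2]. A pattern is *regular* if no variable occurs twice. We write $\rho_k=x_0\cdots x_{k-1}$.

A *length law* is a sequence $\mu=(\mu_\ell)_{\ell\ge1}$ of positive numbers with sum 1. It defines the length biased uniform distribution, which gives a string $u$ probability $\mu_{|u|}a^{-|u|}$. The *uniform distribution* has $\mu_\ell=2^{-\ell}$. We put
$$p_\mu(z)=\sum_{\ell\ge1}\mu_\ell z^{\ell-1}.$$
This is the probability generating function (abbr. pgf) of the excess length $\ell-1$.

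A random example of $\tau$ is obtained by substituting independently for its variables. All variables use the same length law, except in Theorem 3. Successive examples are independent, so they almost surely form a text for $L(\tau)$.

A *learner* is an algorithm that outputs a pattern after each example and converges to $\tau$ on every text for every $L(\tau)$. Let $C$ be the least $j\ge1$ such that all hypotheses from the $j$th on are equal. The *total learning time* $TT$ is the time spent on the first $C$ examples, in the machine model of [17]. Since $TT\ge C$, we state lower bounds for $E(C)$.

We need two facts about the *LWA*. First, an update takes time linear in the length of the example [14]. Second, write the substitutions seen so far that assign a single letter to every variable as the rows of a table. Call the table *good* if it has a row, no constant column, and no two equal columns. Once the table is good, the *LWA* has converged ([17], Corollary 3 and the proof of Lemma 12).

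Suppose that each of $k\ge1$ variables has length 1 with probability at least $\alpha$. A union bound over columns, letters and pairs of columns gives
$$\Pr(\text{the table of } j \text{ examples is not good})\le(ak+k^2)\,e^{-\alpha^kj/2}.\tag{1}$$
Hence the *LWA* has $E(C)=O(\alpha^{-k}\log(k+1))$.

We write $d(P,Q)$ for total variation distance, and identify a distribution on $\mathbb N$ with its pgf.

**LEMMA 1**

*Let $P$ and $Q$ be example distributions of two different patterns, with $d(P,Q)\le\varepsilon$. Let $1\le N\le1/(2\varepsilon)$. Under $P$ or under $Q$, the $N$th hypothesis of any given learner is wrong with probability at least $1/4$. Moreover, $E(C)\ge1/(8\varepsilon)$ under $P$ or under $Q$.*

*Proof.* The two distributions of $N$ examples have distance at most $1/2$, so the two error probabilities sum to at least $1/2$. A wrong $N$th hypothesis implies $C\ge N+1$. For the last claim take $N=\lfloor1/(2\varepsilon)\rfloor$; it is trivial if this number is 0. □

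For a real sequence $\lambda=(\lambda_j)_{j\ge1}$ let $\|\lambda\|_s=\sum_jj^s|\lambda_j|$. If $\lambda$ is nonnegative and summable, then
$$G_\lambda(z)=\exp\sum_{j\ge1}\lambda_j(z^j-1)$$
is the pgf of $\sum_jjZ_j$, where the $Z_j$ are independent Poisson variables with means $\lambda_j$. This sum has mean $\|\lambda\|_1$ and variance $\|\lambda\|_2$.

Define $\mu[\lambda]$ by $p_{\mu[\lambda]}=G_\lambda$. It is a length law whenever $\lambda_1>0$, and its first entry is $e^{-\|\lambda\|_0}$.

Under $\mu[\lambda/k]$, the length of an example of $\rho_k$ has pgf $z^kG_\lambda(z)$. Given its length, the example is uniformly distributed. Consequently,
$$d\Big(\rho_k\text{ under }\mu\big[\tfrac{\lambda}{k}\big],\ \ \rho_{k+1}\text{ under }\mu\big[\tfrac{\lambda'}{k+1}\big]\Big)=d(G_\lambda,\ zG_{\lambda'}).\tag{2}$$

## 3. Distributions for Which the *LWA* Is Optimal

### 3.1. THE BASE OF THE EXPONENTIAL

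The following example shows that the strings discarded by the *LWA* may carry no information at all about which of two patterns is the target.

**THEOREM 2**

*Let $0<\alpha<1$ and $\alpha^k\le1/2$. There are length laws $\mu,\mu'$ with $\mu_1=\alpha\le\mu'_1$ such that:*

1. *An example of $\rho_k$ under $\mu$, conditioned on having length greater than $k$, has exactly the distribution of an example of $\rho_{k+1}$ under $\mu'$.*
2. *In both cases the expected example length is at most $k+(k\ln(1/\alpha)+8)^2$.*
3. *Every learner has $E(C)\ge\alpha^{-k}/8$ in at least one of the two cases.*

*Proof.* Jacobi's identity (see [16], Chapter 21) states that, for $|z|<1$,
$$\prod_{m\text{ odd}}(1+z^m)^8-\prod_{m\text{ odd}}(1-z^m)^8=16z\prod_{m\text{ even}}(1+z^m)^8,$$
where $m$ ranges over positive integers. Dividing by the second product gives $J(z)=1+16zH(z)$, with
$$J(z)=\prod_{m\text{ odd}}\Big(\frac{1+z^m}{1-z^m}\Big)^8,\qquad H(z)=\prod_{m\text{ odd}}\Big(\frac{1+z^{m+1}}{1-z^m}\Big)^8=\prod_{4\nmid m}(1-z^m)^{-8}.$$
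The last equality uses $1+x=(1-x^2)/(1-x)$. Both
$$\ln J(z)=16\sum_{m,j\text{ odd}}\frac{z^{mj}}j\qquad\text{and}\qquad\ln H(z)=8\sum_{4\nmid m}\sum_{j\ge1}\frac{z^{mj}}j$$
have nonnegative coefficients and a positive linear term.

Choose $q\in(0,1)$ with $J(q)=\alpha^{-k}$. There are then nonnegative sequences $\lambda,\lambda'$, with positive first entries, such that
$$G_\lambda(z)=J(qz)/J(q),\qquad G_{\lambda'}(z)=H(qz)/H(q).$$
Since $16qH(q)=J(q)-1$, Jacobi's identity becomes
$$G_\lambda(z)=\alpha^k+(1-\alpha^k)\,zG_{\lambda'}(z).\tag{3}$$

Let $\mu=\mu[\lambda/k]$ and $\mu'=\mu[\lambda'/(k+1)]$. Then $\mu_1=\alpha$. Comparing factors shows $H(q)\le J(q)$, so $\mu_1'=H(q)^{-1/(k+1)}\ge\alpha$. Equation (3) proves Assertion 1. It also shows that the distance in (2) is $\alpha^k$, so Lemma 1 proves Assertion 3.

For Assertion 2, write $q=e^{-t}$ and $T=k\ln(1/\alpha)$. Summing over $m$ gives
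$$T=\sum_{j\text{ odd}}\frac8{j\sinh(jt)}\ge\frac8{\sinh t}.$$
Hence $1/t\le\coth t\le1+1/\sinh t\le1+T/8$. Comparing Taylor coefficients shows $x^2\cosh x\le2\sinh^2x$. Therefore
$$\|\lambda\|_1=\frac{qJ'(q)}{J(q)}=8\sum_{j\text{ odd}}\frac{\cosh(jt)}{\sinh^2(jt)}\le\frac{2\pi^2}{t^2}\le\frac{(T+8)^2}3 .$$
By (3), the two expected lengths are $k+\|\lambda\|_1$ and $k+\|\lambda\|_1/(1-\alpha^k)$. □

For fixed $\alpha$, the bound of [14] gives the *LWA* an expected total learning time of $O(\alpha^{-k}k^2\log k)$ in both cases. On this pair, no learner improves on it by more than a polynomial factor.

### 3.2. THE LOGARITHMIC FACTOR

In the next theorem the learner may know the distribution, the number of variables and the length of the target. In exchange, the examples have exponential expected length.

**THEOREM 3**

*Fix $0<\alpha<1$. For every sufficiently large $k$, one can assign length laws with $\mu_1\ge\alpha$ to $x_0,\dots,x_{k-1}$, all but one of them equal, so that the following holds. Every learner has $E(C)=\Omega(\alpha^{-k}\log k)$ on some $k$-variable pattern of length $k+1$.*

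By (1), the *LWA* attains this bound.

*Proof.* Put $m=k-1$, $m_1=\lfloor m/3\rfloor$ and $y=x_{m_1}$. For each integer $m_2\in[0.3m,0.4m]$ form the pattern
$$B_1\,y\,B_2\,y\,B_3 .$$
Here $B_i$ consists of $m_i$ variables that occur nowhere else, and $m_3=m-m_1-m_2$. We obtain $r=\Theta(k)$ patterns. For large $k$ we have $r\ge16$ and $0<\kappa_i:=m_i/m\le0.4$ for $i=1,2,3$.

Let $q=1-\alpha^m$. Give each variable other than $y$ the length law with
$$p_\mu(z)=\Big(\frac{1-q}{1-qz}\Big)^{1/m},$$
so that $\mu_1=\alpha$. For now, let $y$ always have length 1.

Let $Q$ be the distribution of a uniformly random string whose length is $k+1+e$ with probability $(1-q)q^e$, for $e\ge0$. Let $P$ be the example distribution of one of our patterns. The coefficient of $z^e$ in $(1-z)^{-\kappa}$, for $0<\kappa\le0.4$, is
$$b_\kappa(e)=\prod_{j=1}^e\Big(1-\frac{1-\kappa}j\Big)\le(e+1)^{-0.6}.$$

The length has the same distribution under $P$ and $Q$. Given the total excess $e$, the three blocks have excesses $\mathbf e=(e_1,e_2,e_3)$ with probability $\beta(\mathbf e)=\prod_ib_{\kappa_i}(e_i)$. Given $\mathbf e$, the example is uniform subject to equality of the letters at the two positions of $y$.

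Let $Y_{\mathbf e}(w)$ be $a-1$ if those two letters of $w$ agree, and $-1$ otherwise. For $|w|=k+1+e$ we get
$$\frac{P(w)}{Q(w)}=1+\sum_{e_1+e_2+e_3=e}\beta(\mathbf e)Y_{\mathbf e}(w).$$
Different triples with the same sum specify different pairs of positions. On a uniform string, the $Y_{\mathbf e}$ are therefore pairwise independent, with mean 0 and variance $a-1$. Thus
$$E_Q\big((P/Q)^2\big)\le1+(a-1)(1-q)\Big(\sum_{e\ge0}(e+1)^{-1.2}\Big)^3\le1+216\,a\,\alpha^m.$$

Take $N=\lfloor\alpha^{-m}\ln r/(432a)\rfloor$. For $N$ examples, the likelihood ratio has second moment at most $\sqrt r$. On $N$ examples from $Q$, the learner outputs some one of our $r$ patterns with probability at most $1/r$. Make this pattern the target. By the Cauchy–Schwarz inequality, the $N$th hypothesis is correct with probability at most $r^{-1/4}\le1/2$.

Finally, give $y$ any length law with $\mu_1\ge\max\{\alpha,1-1/(4N)\}$. This changes the success probability by at most $1/4$. Hence $E(C)\ge N/4$. □

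## 4. Average-Case Complexity under a Moment Bound

The time bound of [17] involves the second moment of the example length, and that of [14] involves its mean. We now restrict these moments. For $s\in\{1,2\}$ and an integer $K\ge6$, let
$$\mathcal D(s,K)=\Big\{\mu\ \Big|\ \mu_1\ge\tfrac12,\ \ \sum_\ell\ell^s\mu_\ell\le K\Big\}.$$
Each of these classes contains the uniform distribution. Put
$$\Phi=\min\Big\{n,\ \big(nK\ln^sn\big)^{1/(s+1)}\Big\}.$$
Note that $\Phi\ge n^{1/3}$ for $n\ge3$.

**THEOREM 4**

*There are $c_1,c_2>0$ and $n_0$, depending only on the alphabet, such that the following holds for all $n\ge n_0$, $K\ge6$ and $s\in\{1,2\}$.*

1. *Every learner has $E(C)\ge e^{c_1\Phi}$ on $\rho_{n-1}$ or on $\rho_n$, under some $\mu\in\mathcal D(s,K)$.*
2. *There is a learner which, given $n$, $K$ and $s$, has $E(C)\le e^{c_2\Phi}$ and $E(TT)\le Ke^{c_2\Phi}$ on every regular pattern of length at most $n$, under every $\mu\in\mathcal D(s,K)$.*

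For fixed $K$ this gives the two rates in the abstract. For $s=1$ it shows that regular patterns require $e^{\Omega(n)}$ examples exactly when $K=\Omega(n/\log n)$. Thus, for $\alpha=1/2$, the lengths in Theorem 2 are within a logarithmic factor of the smallest that allow an exponential lower bound for regular patterns.

### 4.1. THE LOWER BOUND

By (2), we want $G_\lambda$ to be close to $zG_{\lambda'}$. We arrange that $G_\lambda/G_{\lambda'}$ is nearly $z$ close to the point 1, and that both functions are small on the rest of the unit circle.

**LEMMA 5**

*For every sufficiently large integer $m$ there are nonnegative sequences $\lambda,\lambda'$, with positive first entries, such that*
$$d(G_\lambda,zG_{\lambda'})\le e^{-m/13}\qquad\text{and}\qquad\|\lambda\|_s,\ \|\lambda'\|_s\le\frac{112\,m^{s+1}}{\ln^sm}\quad(s=0,1,2).$$

*Proof.* Put $L=4m/\ln m$ and $r=1-1/L$. Define
$$u(z)=\frac{1-z}{1-rz},\qquad h(z)=-\sum_{i=1}^m\frac{1-r^i}{i}\,u(z)^i .$$
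Since $h(1)=0$, we have $h(z)=\sum_{j\ge1}h_j(z^j-1)$, where the $h_j$ are the real Taylor coefficients of $h$.

We first bound these coefficients. On the circle $|z|=r^{-1/2}$ we have $|1-rz|^2=r|1-z|^2$, so $|u|=r^{-1/2}\le e^{1/L}$. Also $0\le(1-r^i)/i\le1/L$. Hence, on this circle,
$$|h|\le\frac mL\,e^{m/L}=\frac mL\,m^{1/4}\le\frac m{\sqrt L}.$$
Parseval's identity gives $\sum_jh_j^2r^{-j}\le m^2/L$. Moreover, $\sum_{j\ge1}j^{2s}r^j\le(2s)!\,L^{2s+1}$. By the Cauchy–Schwarz inequality,
$$\sum_{j\ge1}j^s|h_j|\le5mL^s\qquad(s=0,1,2).$$

The function $1-u$ is the pgf of the geometric distribution $\gamma_j=r^{j-1}/L$, $j\ge1$, which satisfies $\|\gamma\|_s\le2L^s$. Define
$$\lambda_j=m\gamma_j+\max\{h_j,0\},\qquad\lambda_j'=m\gamma_j+\max\{-h_j,0\}.$$
Then $\|\lambda\|_s,\|\lambda'\|_s\le7mL^s$, which gives the stated norm bounds. Also $G_\lambda=e^hG_{\lambda'}$.

*Claim.* $|G_\lambda(z)-zG_{\lambda'}(z)|\le2e^{-m/8}$ whenever $|z|=1$.

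*Case 1.* $|u(z)|>1/2$.

From $|1-u|\le1$ we get $\operatorname{Re}u\ge|u|^2/2>1/8$. Each of $G_\lambda$ and $G_{\lambda'}$ is $G_{m\gamma}=e^{-mu}$ times a pgf. Both therefore have modulus at most $e^{-m/8}$.

*Case 2.* $|u(z)|\le1/2$.

Here
$$z=\frac{1-u}{1-ru}=\exp\Big(-\sum_{i\ge1}\frac{1-r^i}iu^i\Big)=e^{h-\delta},\qquad|\delta|\le\frac{2^{-m}}L.$$
Hence $|G_\lambda-zG_{\lambda'}|=|G_\lambda|\,|1-e^{-\delta}|\le2^{-m}$. This proves the claim.

By Parseval's identity, the coefficient sequence of $G_\lambda-zG_{\lambda'}$ has Euclidean norm at most $2e^{-m/8}$. Both distributions have mean at most $8mL$. Apply the Cauchy–Schwarz inequality to the first $B=\lceil e^{m/12}\rceil$ coefficients and Markov's inequality to the rest. For large $m$ this yields
$$d(G_\lambda,zG_{\lambda'})\le\sqrt B\,e^{-m/8}+\frac{8mL}B\le e^{-m/13}.\qquad\square$$

*Proof of Theorem 4, Assertion 1.* Let $k=n-1$, and apply Lemma 5 with $m=\lfloor\Phi/1000\rfloor$. For large $n$ we have $\ln m\ge\frac14\ln n$. Hence both $\nu=\lambda/k$ and $\nu=\lambda'/(k+1)$ satisfy
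$$\|\nu\|_0\le\ln2,\qquad\|\nu\|_s\le K/10.$$
The first inequality shows that $\mu[\nu]$ has first entry at least $1/2$.

If $s=1$, the mean of $\mu[\nu]$ is $1+\|\nu\|_1\le K$. If $s=2$, we use $\|\nu\|_1^2\le\|\nu\|_0\|\nu\|_2$ to bound its second moment:
$$\|\nu\|_2+(1+\|\nu\|_1)^2\le2+3\|\nu\|_2\le K.$$
So both length laws belong to $\mathcal D(s,K)$. By (2) and Lemma 1, $E(C)\ge e^{m/13}/8$ in one of the two cases. □

### 4.2. A FIXED DISTRIBUTION

The hard distributions above vary with $k$. This leaves open the possibility of a learner that is fast under each fixed distribution, with constants depending on that distribution. The next theorem excludes it.

**THEOREM 6**

*Let $s\in\{1,2\}$, let $\eta>0$, and let $0\le\psi(k)=o\big((k\ln^sk)^{1/(s+1)}\big)$. For every learner there is a single $\mu\in\mathcal D(s,6)$, within total variation distance $\eta$ of the uniform distribution, such that $E(C)\ge e^{\psi(k)}$ on $\rho_k$ for infinitely many $k$.*

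*Proof.* The nonnegative sequences $\nu$ with $\|\nu\|_s<\infty$ form a complete metric space under $\|\cdot\|_s$. Put $N_k=\lceil5e^{\psi(k)}\rceil$. Let $O_k$ be the set of $\nu$ with the following property: for some $N\ge N_k$, the $N$th hypothesis on $\rho_k$ under $\mu[\nu]$ is wrong with probability greater than $1/5$. This probability is defined, and the first claim of Lemma 1 applies, even if $\nu_1=0$.

Coupling the Poisson variables gives $d(G_\nu,G_{\nu'})\le\|\nu-\nu'\|_0$. Hence every $O_k$ is open.

We show that $\bigcup_{k\ge k_0}O_k$ is dense for every $k_0$. Fix $\nu$. For large $k$, let $N=\max\{N_k,N_{k+1}\}$ and apply Lemma 5 with
$$m=\big\lceil\max\{13\ln(2N),\ k^{1/4}\}\big\rceil .$$
Then $\|\lambda\|_s,\|\lambda'\|_s=o(k)$. So both
$$\frac{k\nu+\lambda}k\qquad\text{and}\qquad\frac{k\nu+\lambda'}{k+1}$$
tend to $\nu$ as $k\to\infty$. Convolution does not increase distance, so
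$$d(G_{k\nu+\lambda},\ zG_{k\nu+\lambda'})\le d(G_\lambda,zG_{\lambda'})\le1/(2N).$$
By (2) and Lemma 1, the first sequence lies in $O_k$ or the second lies in $O_{k+1}$. This proves density.

By Baire's theorem, the sequences lying in infinitely many $O_k$ are dense. The uniform distribution is $\mu[\nu^*]$, where $\nu_j^*=2^{-j}/j$. For small $\delta>0$, every $\nu$ sufficiently close to $(1-\delta)\nu^*$ gives a length law in $\mathcal D(s,6)$ within distance $\eta$ of it. Choose such a $\nu$ lying in infinitely many $O_k$. For each of these $k$ we have $E(C)\ge N_k/5$. □

### 4.3. A MATCHING LEARNER FOR REGULAR PATTERNS

It remains to prove Assertion 2 of Theorem 4. The expected example length is at most $nK$. If $\Phi>n/4$, the *LWA* therefore suffices, by (1) and [14].

Assume from now on that $\Phi\le n/4$ and that $n$ is large. Put
$$t=\frac{\ln n}\Phi,\qquad R=1-n^{-3},\qquad\Gamma=\{Re^{\mathrm i\theta}\mid|\theta|\le t\}.$$
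Then $t\le1$, $Kt^s=\Phi/n$ and $K\le n^2$.

The learner repeatedly recovers the value of an analytic function at 0 from approximate values on $\Gamma$. For $|z|\le1$ define
$$A(z)=2\sum_{j\ge1}\Big(\frac{\sin(jt/2)}{jt/2}\Big)^2z^j,\qquad W(z)=\exp\big(9A(z)\ln n\big).$$

**LEMMA 7**

*Let $g$ be analytic in the open unit disc, with $|g|\le n^8$ on $|z|=R$. Let $\hat g$ be continuous on $\Gamma$, with $|\hat g-g|\le e^{-60\Phi}$ there. Then*
$$\Big|\,g(0)-\frac1{2\pi}\int_{-t}^t\hat g(Re^{\mathrm i\theta})\,W(e^{\mathrm i\theta})\,d\theta\,\Big|\le\frac2n .$$

*Proof.* The Fourier series of the triangle function gives, for $|\theta|\le\pi$,
$$1+\operatorname{Re}A(e^{\mathrm i\theta})=\frac{2\pi}t\max\{0,\ 1-|\theta|/t\}.$$
Thus $|W(e^{\mathrm i\theta})|=n^{-9}$ for $t\le|\theta|\le\pi$, and $|W|\le e^{57\Phi}$ on the whole unit circle.

Since $W(0)=1$, the mean of $g(Rz)W(z)$ over that circle is $g(0)$. Omitting $|\theta|>t$ changes the mean by at most $1/n$. Replacing $g$ by $\hat g$ changes it by at most $e^{-3\Phi}\le1/n$. □

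**LEMMA 8**

*Let $\varphi$ be the pgf of a random variable $\xi$ with $E(\xi^s)\le K$. Suppose that $\varphi(0)\ge1/4$ and that $\varphi$ has no zero in the open unit disc. Then $|\varphi'/\varphi|\le3n^6$ on $|z|\le R$. Moreover, $|z^j\varphi(z)^v|\ge\frac12e^{-4\Phi}$ on $\Gamma$ for all $0\le j,v\le n$.*

*Proof.* The analytic function $-\ln\varphi$ has nonnegative real part, and its value at 0 is at most $\ln4$. By Carathéodory's inequality, its other Taylor coefficients have modulus at most $2\ln4<3$. Its derivative is therefore bounded by $3(1-R)^{-2}=3n^6$.

For the second claim, use $1-\cos x\le|x|^s$ and $|\varphi'|\le E(\xi)\le K$. On $\Gamma$ these give
$$\operatorname{Re}\varphi\ge1-Kt^s-K(1-R)\ge1-2\Phi/n\ge e^{-4\Phi/n}.$$
Finally, $R^n\ge1/2$. □

**LEMMA 9**

*Let $\tau$ be a regular pattern of length at most $n$, and let $\mu\in\mathcal D(s,K)$. From $N=\lceil e^{240\Phi}\rceil$ examples one can compute a pattern that equals $\tau$ with probability at least $1-e^{-2n}$. Apart from reading the examples, this takes time $e^{O(\Phi)}$.*

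*Proof.* Let $p=p_\mu$, and let $k$ be the number of variables of $\tau$. The number of occurrences of a given letter in one substituted string has pgf
$$\varphi(z)=\zeta\,p(\zeta),\qquad\text{where }\zeta=(a-1+z)/a.$$
For $|z|<1$ we have $|p(z)|\ge\mu_1-(1-\mu_1)|z|>0$ and $0<|\zeta|<1$. Hence Lemma 8 applies to both $p$ and $\varphi$.

Let $v(j)$ be the number of variables before position $j$ of $\tau$. For a letter $b$, put $e_b(j)=[\tau(j)=b]-1/a$ if $\tau(j)$ is a letter, and $e_b(j)=0$ otherwise. Brackets denote indicators, and $\#_b$ counts occurrences of $b$. For a random example $w$,
$$F(z):=E\big(z^{|w|}\big)=z^{|\tau|}p(z)^k,\qquad F_b(z):=E\big(z^{\#_b(w)}\big)=z^{\#_b(\tau)}\varphi(z)^k,$$
$$S_b(z):=E\sum_{j\le|w|}\Big([w(j)=b]-\frac1a\Big)z^j=\sum_{j\le|\tau|}e_b(j)\,z^jp(z)^{v(j)}.$$
The last identity holds because substituted letters are uniform given the lengths, while each constant is displaced by the excess lengths before it.

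Each of these $2a+1$ series $U$ is the expectation of a polynomial with coefficients in $[-1,1]$. Let $\hat U$ be its empirical mean, truncated at degree $n^5$. Put $\varepsilon=e^{-80\Phi}$. By Hoeffding's inequality, with probability at least $1-e^{-2n}$ every retained coefficient has error at most $\varepsilon n^{-7}$. We also have
$$\sum_{j\ge0}(j+1)R^j=n^6,\qquad\sum_{j>n^5}(j+1)R^j\le n^{12}e^{-n^2}.$$
On that event, therefore,
$$|\hat U-U|\le\varepsilon\quad\text{and}\quad|z\hat U'-zU'|\le\varepsilon\qquad\text{on }\Gamma.\tag{4}$$
We show how to find $\tau$ when (4) holds.

*Step 1. The length and the number of variables.*

Let $U$ be $F$ or one of the $F_b$. Put $g=zU'/U$ and $\hat g=z\hat U'/\hat U$. By Lemma 8, $g$ is analytic in the disc and is bounded by $n+3n^7\le n^8$ on $|z|=R$. Its value at 0 is $|\tau|$ or $\#_b(\tau)$, respectively.

On $\Gamma$ we have $|\hat U|\ge e^{-5\Phi}$, so
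$$|\hat g-g|=\frac{|z\hat U'-zU'+g\,(U-\hat U)|}{|\hat U|}\le(1+n^8)e^{5\Phi}\varepsilon\le e^{-60\Phi}.$$
Lemma 7 and rounding yield $|\tau|$ and all $\#_b(\tau)$. Since $\tau$ is regular, they also yield $k$.

*Step 2. The length law on $\Gamma$.*

If $k=0$, put $\hat p=1$. Otherwise let $\hat p$ be the continuous $k$th root of $\hat F/z^{|\tau|}$ on $\Gamma$ that is positive at $R$.

Write $\hat F/F=1+\delta$, where $|\delta|\le e^{5\Phi}\varepsilon$. Then $\hat p=p\,(1+\delta)^{1/k}$ with the principal branch, because both sides are continuous $k$th roots and agree at $R$. Consequently,
$$|\hat p^{\,v}-p^v|\le e^{6\Phi}\varepsilon\qquad\text{on }\Gamma,\text{ for }0\le v\le k.\tag{5}$$

*Step 3. The symbols, from left to right.*

Suppose that $\tau(1),\dots,\tau(i-1)$ are known. For each letter $b$ consider
$$g=\frac{S_b-\sum_{j<i}e_b(j)z^jp^{v(j)}}{z^ip^{v(i)}}=\sum_{j\ge i}e_b(j)\,z^{j-i}p^{v(j)-v(i)}.$$
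This function is analytic and bounded by $n$, and $g(0)=e_b(i)$.

Form $\hat g$ by using $\hat S_b$ and $\hat p$ in the quotient. By (4), (5) and Lemma 8,
$$|\hat g-g|\le3n\,e^{11\Phi}\varepsilon\le e^{-60\Phi}\qquad\text{on }\Gamma.$$
Now $e_b(i)\ge1/2$ if $\tau(i)=b$, and $e_b(i)\le0$ otherwise. Lemma 7 decides which case holds. If no letter qualifies, then $\tau(i)$ is a new variable.

*Running time.* We need $O(n)$ integrals, each to within $1/10$. The series $A$ may be truncated after $e^{O(\Phi)}$ terms. All denominators have modulus at least $e^{-5\Phi}$, so the integrands then have modulus and Lipschitz constant $e^{O(\Phi)}$. Riemann sums with $e^{O(\Phi)}$ nodes and $O(\Phi)$ bits of precision therefore suffice. The same grid tracks the root in Step 2. If the computation is undefined or exceeds this time bound, we stop and return $x_0$. □

*Proof of Theorem 4, Assertion 2.* The learner runs the *LWA* throughout. After $N$ examples it computes the estimate of Lemma 9. It outputs this estimate at stages $N,\dots,N'$, where $N'=N+4^n$. At all other stages it outputs the hypothesis of the *LWA*. It therefore learns every pattern language from every text.

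Let $j>N$. If $C\ge j$, then at least one of the following holds:

* $j\le N'+1$ and the estimate is wrong;
* the table of the first $\max\{j,N'\}$ examples, with the $j$th example omitted, is not good.

The union of these two events is independent of the $j$th example. By Lemma 9 and (1), its probabilities, summed over $j>N$, are at most
$$(4^n+1)e^{-2n}+(an+n^2)\sum_{j>N}\exp\big(-2^{-n-1}(\max\{j,N'\}-1)\big)\le1 .$$
Hence $E(C)\le N+1$, and the expected time from stage $N+1$ until convergence is $O(nK)$. The first $N$ stages take expected time $O(NnK)+e^{O(\Phi)}$. □

## 5. Conclusions and Open Problems

Over the class of length biased uniform distributions, no learner can improve the base of the factor $\mu_1^{-k}$, even for examples of polynomial expected length. If exponentially long examples and one exceptional length law are allowed, the *LWA* uses the optimal number of examples up to a constant factor. A fixed moment bound, together with $\mu_1\ge1/2$, permits a stretched exponential learning time for regular patterns, and Theorem 4 determines its exponent up to a constant factor.

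Three questions remain.

1. Does the upper bound of Theorem 4 extend to patterns with repeated variables? Our learner uses regularity both to recover $p_\mu$ and to bound the quotient in Step 3.
2. Does Theorem 3 hold for an unknown distribution with polynomial expected example length?
3. What is the optimal learning time when the distribution is known to be exactly uniform? Theorem 6 shows that a quasipolynomial learner for that case cannot remain quasipolynomial on any total variation neighborhood of the uniform distribution.
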